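# A Short Convergence Proof for the Saddle Point Approach to Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Nadarajah, and Soheili introduced proximal stochastic mirror descent (PSMD) for approximate linear programs with a continuum of constraints. Their main theorem bounds the number of iterations needed to reach a duality gap of $\alpha$ with probability $1-\delta$. We give a short proof for the same algorithm under the same assumptions. It averages one pointwise inequality over a shrunken copy of the domain, and this average controls the dual regret, the regularization bias, and the sampling error together. The resulting count is $\mathcal O(\alpha^{-2}[\log(1/\alpha)\log(1/\delta)+\log^4(1/\alpha)])$, slightly smaller in order than the complete bound in the original proof. The original big-$\mathcal O$ statement omits the $\log^4(1/\alpha)$ term. We show by an example that this term cannot be removed.

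## 1. Introduction

An approximate linear program (ALP) fits a combination of basis functions to the value function of a Markov decision process (MDP; Schweitzer and Seidmann 1985, de Farias and Van Roy 2003). It has few variables but a constraint for every state-action pair. Lin et al. (2018), henceforth LNS, solve it with PSMD, which alternates a stochastic gradient step on the basis function weights with a multiplicative step on a state-action density.¹

Theorem 1 of LNS states that the PSMD duality gap is at most $\alpha$, with probability at least $1-\delta$, within
$$\mathcal O\left(\frac1{\alpha^2}\log\frac1\alpha\,\log\frac1\delta\right)\tag{1}$$
iterations. LNS explain that (1) suppresses lower order terms, and they refer to their equation (EC.25) for the complete bound. That bound contains a term of order $\alpha^{-2}\log^4(1/\alpha)$ and another of order $\alpha^{-2}\log(1/\delta)[\log(1/\alpha)+\log\log(1/\delta)]$.

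We prove the theorem with the count
$$\mathcal O\left(\frac1{\alpha^2}\left[\log\frac1\alpha\,\log\frac1\delta+\log^4\frac1\alpha\right]\right).\tag{2}$$
This recovers the complete bound up to constants and removes its $\log\log(1/\delta)$ term. It gives (1) whenever $\log(1/\delta)$ is at least a constant multiple of $\log^3(1/\alpha)$. We do not prove (1) outside this range, because there its literal reading is false: on one fixed instance, PSMD needs order $\alpha^{-2}\log^4(1/\alpha)$ iterations even for $\delta=1/2$.

The proof rests on two observations. First, the dual update yields an inequality at each state-action pair whose error terms are logarithms of densities. Second, with high probability the exponential of the suitably scaled and shifted sampling error also integrates to at most one. By Jensen's inequality, none of these logarithms can have a large average over a set that is not too small. We average over such a set near the point attaining the duality gap.

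In §2 we compare this argument with earlier work, and in §3 we recall the model and algorithm. The averaging step appears in §4 and the guarantees in §5. We conclude in §6. All proofs are in the Electronic Companion that follows the references.

## 2. Literature review and novelty

The only earlier proof of the PSMD guarantee that we know is that of LNS, which extends the analysis of Nemirovski et al. (2009). It compares the dual iterates with the minimizer of a regularized problem. Seven lemmas identify this minimizer, estimate its normalizing constant, bound its Kullback-Leibler divergence from the uniform density, and calibrate the regularization. The main argument then uses the optimality conditions of the proximal step and Pinsker's inequality. Since the comparison point depends on the samples, it also analyzes two auxiliary mirror descent sequences before applying Azuma's inequality. Wei et al. (2018) use a similar regularized problem for general semi-infinite programs.

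Our proof uses no regularized problem, optimality conditions, divergence identities, or auxiliary sequences. It also needs no discretization and no continuity of the sampled functions. Its tools are Jensen's inequality, Markov's inequality, and Hoeffding's lemma.

The individual devices are known.

- Bounding a duality gap by two regrets goes back at least to Freund and Schapire (1999). The primal estimate is the usual one for projected gradients (Zinkevich 2003).
- Applying Hoeffding's lemma to exponential weights is standard (Cesa-Bianchi and Lugosi 2006, ch. 2).
- Shrinking a convex set toward its best point is the idea of Blum and Kalai (1999). Lemma EC.1 of LNS does this with an inscribed ball. Related regret bounds on a continuum appear in Krichene et al. (2015) and, in expectation under noisy feedback, in Héliou et al. (2020).
- Controlling a sample-dependent average of martingales through one integrated exponential moment is the PAC-Bayesian method; see Seldin et al. (2012).
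- Bounding the largest terms of a random sum deterministically and the rest by a sub-Gaussian estimate is classical (e.g., Montgomery-Smith 1990).

We add a pointwise treatment of the regularized PSMD update, the observation that one average then handles every error term, and the example that determines the dependence on $\alpha$.

## 3. Background material

We recall the saddle-point form of an ALP in §3.1 and PSMD in §3.2.

### 3.1. ALP model

Let $\mathcal X=\mathcal S\times\mathcal A\subset\mathbb R^n$ be the set of state-action pairs $x=(s,a)$. It is convex, compact, and full-dimensional. The MDP has cost $c$, transition law $p(\cdot|x)$, and discount factor $\gamma\in(0,1)$. Given basis functions $\phi=(\phi_1,\dots,\phi_B)$ and a continuous state density $q$, the ALP is
$$F:=\max_{\tau,\theta}\Big\{\tau+\langle\theta,\mathbb E_q\phi\rangle:\ (1-\gamma)\tau+\big\langle\theta,\phi(s)-\gamma\mathbb E_p[\phi(s')|x]\big\rangle\le c(x)\ \ \forall x\in\mathcal X\Big\}.$$
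We keep the hypotheses of LNS.²

**Assumption 1.** *The functions $c$ and $\phi_b$ are Lipschitz, and so is $x\mapsto\mathbb E_p[v(s')|x]$ for each bounded measurable $v$. The set $\Theta\subset\mathbb R^B$ is convex and compact, contains $0$, and has an optimal ALP weight vector in its interior.*

Define
$$f(\theta,x):=\frac{c(x)-\langle\theta,\phi(s)-\gamma\mathbb E_p[\phi(s')|x]\rangle}{1-\gamma}+\langle\theta,\mathbb E_q\phi\rangle.$$
This function is affine in $\theta$ and $L$-Lipschitz on $\Theta\times\mathcal X$ for some $L$. Densities $y$ on $\mathcal X$ are taken relative to the uniform probability measure $\mu$, and $\mathbb E_y$ denotes integration against $y\,d\mu$. Set
$$\mathcal P(y):=\max_{\theta\in\Theta}\mathbb E_yf(\theta,\cdot),\qquad \mathcal D(\theta):=\inf_y\mathbb E_yf(\theta,\cdot)=\min_{x\in\mathcal X}f(\theta,x).$$
The last equality holds because a density can concentrate near any point. Pairing $\theta$ with the largest feasible $\tau$ gives the ALP objective value $\mathcal D(\theta)$, and $\mathcal D(\theta)\le F\le\mathcal P(y)$. Hence $\mathcal P(y)-\mathcal D(\theta)\le\alpha$ certifies an $\alpha$-optimal ALP solution.

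### 3.2. PSMD algorithm

We number the iterates from $1$, whereas LNS start from $0$. Given $\eta_0>0$ and $\lambda_0\in(0,1]$, let
$$\eta_t:=\eta_0/\sqrt t,\qquad\lambda_t:=\lambda_0/\sqrt t,\qquad\varepsilon_t:=\eta_t\lambda_t.$$
Let $\hat f$ be $f$ with $\mathbb E_p[\phi(s')|x]$ replaced by the value of $\phi$ at a fresh sample from $p(\cdot|x)$.

PSMD starts from $\theta_1=0$ and $y_1\equiv1$. In iteration $t$ it draws $\hat x_t$ from $y_t$, forms $g_t:=\nabla_\theta\hat f(\theta_t,\hat x_t)$ and $\ell_t:=\hat f(\theta_t,\cdot)$, and sets
$$\theta_{t+1}=\Pi_\Theta(\theta_t+\eta_tg_t),\qquad y_{t+1}\propto\big(y_te^{-\eta_t\ell_t}\big)^{1/(1+\varepsilon_t)},\tag{3}$$
where $\Pi_\Theta$ is the Euclidean projection. Writing $\mathbb E_t$ for expectation given the samples of earlier iterations, we have
$$\mathbb E_tg_t=\mathbb E_{y_t}\nabla_\theta f(\theta_t,\cdot),\qquad\mathbb E_t\ell_t(x)=f(\theta_t,x).\tag{4}$$

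Sums over $t$ run from $1$ to $T$. Let $S_T:=\sum_t\eta_t$. The outputs $\bar\theta$, $\bar y$, and $\bar\lambda$ are the averages of $\theta_t$, $y_t$, and $\lambda_t$ with weights $\eta_t/S_T$. The duality gap is $\Delta_T:=\mathcal P(\bar y)-\mathcal D(\bar\theta)$.

## 4. Averaging reformulation of the duality gap

In this section we replace the maximum defining $\Delta_T$ by an average. Let $\mathcal Z:=\Theta\times\mathcal X$, let $d:=B+n$ be its dimension, and let $\nu$ be the uniform probability measure on it. For $z=(\theta,x)\in\mathcal Z$, define
$$G(z):=\mathbb E_{\bar y}f(\theta,\cdot)-f(\bar\theta,x),\qquad r_t(z):=\langle g_t,\theta-\theta_t\rangle+\mathbb E_{y_t}\ell_t-\ell_t(x).$$
Because $f$ is affine in $\theta$, (4) gives $\mathbb E_tr_t(z)=\mathbb E_{y_t}f(\theta,\cdot)-f(\theta_t,x)$. Therefore
$$\Delta_T=\max_{z\in\mathcal Z}G(z),\qquad S_T\,G(z)=\sum_t\eta_t\,\mathbb E_tr_t(z).\tag{5}$$

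Fix a constant $M\ge2L\operatorname{diam}\mathcal Z$ that bounds $\|\theta\|$, $\|g_t\|$, $|\ell_t(x)|$, and $|r_t(z)|$ for all $z\in\mathcal Z$, all $t$, and all samples. Such a constant exists because $c$, $\phi$, and $\Theta$ are bounded.

Let $z^*$ maximize $G$. For $\rho\in(0,1]$, put $K:=(1-\rho)z^*+\rho\mathcal Z$, and write $\operatorname{avg}_K$ for the uniform average over $K$.

**Proposition 1.** *On every sample path:*

*(a) $\Delta_T\le\operatorname{avg}_KG+M\rho$.*

*(b) $\operatorname{avg}_Kh\le d\log(1/\rho)$ for every bounded measurable $h$ on $\mathcal Z$ with $\int e^h\,d\nu\le1$.*

The hypothesis of (b) does not involve $K$. For this reason the dependence of $z^*$ on the samples causes no difficulty.

## 5. PSMD guarantees

We state the main theorem in §5.1, extend it to the computable bound of LNS in §5.2, and discuss sharpness in §5.3.

### 5.1. Iteration complexity

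Define
$$C:=M(2d+11)+M^2(\eta_0+1/\eta_0)+d(\lambda_0+1/\eta_0).$$
Applying Proposition 1(b) to the functions $\log y_t$ and to the sampling error gives a tail bound.

**Proposition 2.** *If $\rho\in(0,1/e]$ and $\rho\sqrt T\ge1+\log T$, then*
$$\operatorname{Prob}\big(\Delta_T>C\rho\log(1/\rho)\big)\le\exp\big(-T\rho^2\log(1/\rho)\big).$$

The main theorem follows by choosing $\rho$. By (5) we always have $\Delta_T\le M\le C/e$, so only $\alpha\le C/e$ is of interest.

**Theorem 1.** *Let $\alpha\in(0,C/e]$ and $\delta\in(0,1)$. For each*
$$T\ge\frac{C^2}{\alpha^2}\max\left\{2\log\frac C\alpha\,\log\frac1\delta,\ \ 1024\log^4\frac C\alpha\right\},\tag{6}$$
*the PSMD output satisfies $\mathcal P(\bar y)-\mathcal D(\bar\theta)\le\alpha$ with probability at least $1-\delta$.*

### 5.2. Stopping criterion and lower bound

Evaluating $\mathcal D(\bar\theta)$ may require non-convex minimization. LNS therefore base their stopping criterion on
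$$l(\bar\theta):=\mathbb E_{y^*}f(\bar\theta,\cdot)+\bar\lambda\bar C+n\bar\lambda\log\bar\lambda,\qquad y^*\propto e^{-f(\bar\theta,\cdot)/\bar\lambda}.$$
Here $\bar C:=\log\mu(\mathcal B)-L(R+\operatorname{diam}\mathcal X)$, where $\mathcal B$ is a largest ball in $\mathcal X$ and $R$ is its radius. The same averaging recovers their Theorem 2, again with the count (2).

**Corollary 1.** *We always have $l(\bar\theta)\le\mathcal D(\bar\theta)$. Theorem 1 remains true with $l(\bar\theta)$ in place of $\mathcal D(\bar\theta)$ and $C+|\bar C|+n$ in place of $C$.*

### 5.3. Sharpness

The next result is not needed for Theorem 1. It shows that no proof can remove the second term of (6).

**Theorem 2.** *There is an instance satisfying Assumption 1 on which, for every $\eta_0>0$ and $\lambda_0\in(0,1]$,*
$$\liminf_{T\to\infty}\frac{\sqrt T\,\Delta_T}{\log^2T}\ge\frac{\lambda_0}4\quad\text{almost surely.}$$
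*Moreover, there is $c_0=c_0(\eta_0,\lambda_0)>0$ such that, for all sufficiently small $\alpha$, with probability greater than $1/2$ we have $\Delta_T>\alpha$ for every $T<c_0\alpha^{-2}\log^4(1/\alpha)$.*

Thus (2) has the exact order in $\alpha$ for every fixed $\delta\le1/2$. For $\delta\le1/2$ and small $\alpha$, the count (1) can be valid only if $\log(1/\delta)$ is at least of order $\log^3(1/\alpha)$. Theorem 1 establishes it throughout that range.

## 6. Conclusions

The PSMD guarantee follows from a pointwise inequality, an exponential moment bound, and an average over a shrunken copy of the domain. The argument uses only boundedness and unbiasedness of the samples, so it also covers the mini-batch updates that LNS implement. In EC.3 we show that the explicit dependence of $C$ on $B$ can be removed, and that a constant step length tuned to $\alpha$ achieves (1) without the extra term.

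## Endnotes

¹ Theorem and equation numbers, and our comments on them, refer to the June 2018 version. The work was later published as Lin et al. (2020).

² Convexity of $\Theta$ and $0\in\Theta$ are implicit in LNS, who project onto $\Theta$, start at $0$, and treat averaged iterates as points of $\Theta$. Their dual update also presupposes that $\ell_t(x)$ is jointly measurable in $x$ and the samples. As in their theorem, sampling from $y_t$ is exact.

# Electronic Companion

## EC.1. Proofs

The first three proofs below make up the entire proof of the main theorem. We use Hoeffding's lemma (Hoeffding 1963) in the following form: if a random variable $U$ satisfies $|U|\le M$, then $\mathbb E\,e^{b(\mathbb EU-U)}\le e^{b^2M^2/2}$ for all real $b$.

**Proof of Proposition 1.** Convexity gives $K\subseteq\mathcal Z$, and scaling gives $\nu(K)=\rho^d$. Every point of $K$ is within $\rho\operatorname{diam}\mathcal Z$ of $z^*$, and $G$ is $2L$-Lipschitz. This proves (a). For (b), Jensen's inequality gives
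$$\operatorname{avg}_Kh\le\log\operatorname{avg}_Ke^h\le\log\big(1/\nu(K)\big).\qquad\square$$

**Proof of Proposition 2.** Put $\Lambda:=\log(1/\rho)\ge1$ and $\sigma:=\rho\sqrt T$. By hypothesis, $1\le\sum_t1/t\le\sigma$.

*Pointwise inequality.* Fix $z=(\theta,x)\in\mathcal Z$. Projection onto $\Theta$ does not increase the distance to $\theta$, so expanding $\|\theta-\theta_t-\eta_tg_t\|^2$ gives
$$\eta_t\langle g_t,\theta-\theta_t\rangle\le\tfrac12\|\theta-\theta_t\|^2-\tfrac12\|\theta-\theta_{t+1}\|^2+\tfrac12\eta_t^2M^2.$$
For the dual update, let
$$w_t:=y_t\exp\big(\eta_t(\mathbb E_{y_t}\ell_t-\ell_t)-\tfrac12\eta_t^2M^2\big).$$
Hoeffding's lemma under the density $y_t$ gives $\int w_t\,d\mu\le1$. Jensen's inequality then gives $\int w_t^{1/(1+\varepsilon_t)}d\mu\le1$. By (3), $y_{t+1}$ is $w_t^{1/(1+\varepsilon_t)}$ divided by this last integral, so $y_{t+1}^{1+\varepsilon_t}\ge w_t$. Taking logarithms,
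$$\eta_t\big(\mathbb E_{y_t}\ell_t-\ell_t(x)\big)\le(1+\varepsilon_t)\log y_{t+1}(x)-\log y_t(x)+\tfrac12\eta_t^2M^2.$$
Add the primal and dual inequalities and sum over $t$. Since $\theta_1=0$ and $y_1\equiv1$,
$$\sum_t\eta_tr_t(z)\le\frac{M^2}2+M^2\sum_t\eta_t^2+\log y_{T+1}(x)+\sum_t\varepsilon_t\log y_{t+1}(x).\tag{EC.1}$$

*Sampling error.* Let $N(z):=\sum_t\eta_t(\mathbb E_tr_t(z)-r_t(z))$. For fixed $z$, the $t$-th term of $\sigma N(z)/(2M\eta_0)$ is at most $\sigma/\sqrt t$. By Hoeffding's lemma, its exponential also has conditional mean at most $e^{\sigma^2/t}$. Conditioning successively and comparing the sum with an integral,
$$\log\mathbb E\exp\frac{\sigma N(z)}{2M\eta_0}\le\sum_t\min\Big\{\frac\sigma{\sqrt t},\frac{\sigma^2}t\Big\}\le\int_0^{\sigma^2}\frac{\sigma\,dt}{\sqrt t}+\int_{\sigma^2}^T\frac{\sigma^2dt}t=2\sigma^2(1+\Lambda)\le4\sigma^2\Lambda.$$
Set $h:=\sigma N/(2M\eta_0)-5\sigma^2\Lambda$. Fubini's theorem gives $\mathbb E\int e^hd\nu\le e^{-\sigma^2\Lambda}$. By Markov's inequality, the event $\int e^hd\nu\le1$ has probability at least $1-e^{-\sigma^2\Lambda}$. We work on this event.

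*Averaging.* Proposition 1(b) applies to $h$ and gives
$$\operatorname{avg}_KN\le\frac{2M\eta_0}\sigma(5\sigma^2+d)\Lambda\le2M\eta_0(d+5)\sigma\Lambda.$$
It also applies to each $\log y_t$, regarded as a function on $\mathcal Z$, because $\int y_t\,d\nu=1$. By (5), $S_TG=\sum_t\eta_tr_t+N$. Averaging (EC.1) over $K$, and using $\sum_t\eta_t^2\le\eta_0^2\sigma$ and $\sum_t\varepsilon_t\le\eta_0\lambda_0\sigma$, we obtain
$$S_T\operatorname{avg}_KG\le\frac{M^2}2+M^2\eta_0^2\sigma+(1+\eta_0\lambda_0\sigma)d\Lambda+2M\eta_0(d+5)\sigma\Lambda\le(C-M)\eta_0\sigma\Lambda.$$
Since $S_T\ge\eta_0\sqrt T$, Proposition 1(a) yields $\Delta_T\le(C-M)\rho\Lambda+M\rho\le C\rho\Lambda$. $\square$

**Proof of Theorem 1.** Choose $\rho\in(0,1/e]$ with $C\rho\log(1/\rho)=\alpha$, and define $\Lambda$ and $\sigma$ as above. Since $\alpha/C=\rho\Lambda\le\sqrt\rho$, we have $\Lambda\le2\log(C/\alpha)$. Hence (6) implies $\sigma^2\Lambda\ge\log(1/\delta)$ and $\sigma\ge8\Lambda\ge8$. The latter gives
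$$1+\log T=1+2\log\sigma+2\Lambda\le\tfrac34\sigma+\tfrac14\sigma=\sigma.$$
Proposition 2 now gives $\operatorname{Prob}(\Delta_T>\alpha)\le e^{-\sigma^2\Lambda}\le\delta$. $\square$

**Proof of Corollary 1.** By the definition of $y^*$, we have $f(\bar\theta,\cdot)=k-\bar\lambda\log y^*$ for a constant $k$. Convexity of $u\log u$ gives $\mathbb E_{y^*}\log y^*\ge0$, so $\mathbb E_{y^*}f(\bar\theta,\cdot)\le k$.

Let $x^*$ minimize $f(\bar\theta,\cdot)$, and let $K':=(1-\bar\lambda)x^*+\bar\lambda\mathcal X$. The proof of Proposition 1, applied on $\mathcal X$, gives
$$k-n\bar\lambda\log(1/\bar\lambda)\le\operatorname{avg}_{K'}f(\bar\theta,\cdot)\le\mathcal D(\bar\theta)+\bar\lambda L\operatorname{diam}\mathcal X.$$
As $\bar C\le-L\operatorname{diam}\mathcal X$, it follows that $l(\bar\theta)\le\mathcal D(\bar\theta)$.

Under the hypotheses of Proposition 2, $\bar\lambda\le(1+\log T)/\sqrt T\le\rho\le1/e$. Since $\mathbb E_{y^*}f(\bar\theta,\cdot)\ge\mathcal D(\bar\theta)$,
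$$\mathcal D(\bar\theta)-l(\bar\theta)\le|\bar C|\bar\lambda+n\bar\lambda\log(1/\bar\lambda)\le(|\bar C|+n)\rho\log(1/\rho).$$
So Proposition 2 holds for $\mathcal P(\bar y)-l(\bar\theta)$ with the constant $C+|\bar C|+n$, and the proof of Theorem 1 applies unchanged. $\square$

## EC.2. An instance on which PSMD is slow

The cost below has a narrow well and a wide plateau at the same height. To keep the dual density from leaving the well, the primal iterates must stay biased away from their optimum.

**Proof of Theorem 2.**

*Instance.* Take $\mathcal S=[0,5]^8$, $\mathcal A=[0,1]$, $B=1$, $\Theta=[-1,1]$, and any $\gamma\in(0,1)$. Write $m=\max_is_i$. Let $\chi$ and $\psi$ be the piecewise linear functions of $m$ that interpolate these values:

| $m$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\chi$ | 0 | 1 | 2 | 3 | 0 | 0 |
| $\psi$ | −1 | 0 | 0 | 1 | 1 | 1 |

Set $c=(1-\gamma)\chi$ and $\phi=-(1-\gamma)\psi$. Let $q$ be a continuous density supported in $\{1\le m\le2\}$, and let $p(\cdot|x)=q$ for all $x$. Since $\phi$ vanishes on this support,
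$$\hat f=f=\chi+\theta\psi,\qquad g_t=\psi(\hat x_t).$$
Evaluating at $m=0$ and $m=5$ shows that $\mathcal D(\theta)\le-|\theta|$, while $\mathcal D(0)=0$. The optimal weight is therefore $0$, and Assumption 1 holds. Also $\mathcal P(\bar y)\ge\mathbb E_{\bar y}\chi>0$, so
$$\Delta_T>|\bar\theta|\quad\text{for every }T.\tag{EC.2}$$

*Dual iterates.* Put $\kappa:=\eta_0\lambda_0$, so that $\varepsilon_t=\kappa/t$. By (3), $y_t\propto e^{-\beta_t\chi+u_t(1-\psi)}$, where $\beta_1=u_1=0$ and
$$(1+\varepsilon_t)\beta_{t+1}=\beta_t+\eta_t,\qquad(1+\varepsilon_t)u_{t+1}=u_t+\eta_t\theta_t.\tag{EC.3}$$
Thus $\beta_{t+1}=\sum_{j=1}^t\eta_j\prod_{i=j}^t(1+\varepsilon_i)^{-1}$. Keeping only the terms with $j>t/2$ gives $\beta_{t+1}\ge\frac12\eta_0e^{-2\kappa}\sqrt t$.

Suppose $u_t\le\log t$. The unnormalized density is then at most $t^2e^{-\beta_tm}$ on $\{m<3\}$, and it equals $1$ on $\{m\ge4\}$. Under $\mu$, the variable $m$ has density $8m^7/5^8$. Hence the $y_t$-probability of $\{m<3\}$ is at most
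$$\frac{t^2}{5^8-4^8}\int_0^\infty8m^7e^{-\beta_tm}\,dm=\mathcal O(t^2\beta_t^{-8})=\mathcal O(t^{-2}).$$
We have $g_t=1$ whenever $\hat x_t$ lies in $\{m\ge3\}$. By the Borel-Cantelli lemma, almost surely for all large $t$,
$$u_t\le\log t\quad\Longrightarrow\quad\theta_{t+1}=\min\{\theta_t+\eta_t,1\}.\tag{EC.4}$$

*Growth of $u_t$.* Fix such a sample path and let $v_t:=\log t-u_t$. For large $t$, we have $\eta_t\le1/2$, and (EC.3) gives
$$(1+\varepsilon_t)v_{t+1}=v_t-\eta_t\theta_t+\log(1+1/t)+\varepsilon_t\log(t+1)\le v_t+\eta_t(1-\theta_t).$$
If $v_{t+1}>1$, then $v_{t+1}-v_t\le\eta_t(1-\theta_t)\le1$. Thus $v_t>0$, and (EC.4) yields
$$2(\theta_{t+1}-\theta_t)=2\min\{\eta_t,1-\theta_t\}\ge\eta_t(1-\theta_t)\ge v_{t+1}-v_t.$$
If instead $v_{t+1}\le1$, then $v_{t+1}-2\theta_{t+1}\le3$. In both cases
$$v_{t+1}-2\theta_{t+1}\le\max\{v_t-2\theta_t,\,3\}.$$
So $v_t$ is bounded above along the path, that is, $u_t\ge\log t-\mathcal O(1)$.

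*Duality gap.* Summing the second recursion in (EC.3) gives
$$S_T\bar\theta=u_{T+1}+\sum_t\frac\kappa t\,u_{t+1}\ge\frac\kappa2\log^2T-\mathcal O(\log T).$$
Together with $S_T\le2\eta_0\sqrt T$ and (EC.2), this proves the first claim.

Every $\Delta_T$ is positive, so $\inf_{T\ge1}\sqrt T\Delta_T/\log^2(T+1)$ is almost surely positive. Choose $c_0>0$ such that this infimum exceeds $\sqrt{c_0}$ with probability greater than $1/2$. On that event, $\Delta_T\le\alpha$ forces $T\ge c_0\alpha^{-2}\log^4(T+1)$. For $\alpha\le c_0\log^42$, this gives first $T\ge1/\alpha$ and then $T\ge c_0\alpha^{-2}\log^4(1/\alpha)$. $\square$

## EC.3. Two variants

**Removing the explicit dependence on $B$.** Write $N(\theta,x)=N(0,x)+\langle\theta,\xi\rangle$, where $\xi:=\sum_t\eta_t(\mathbb E_tg_t-g_t)$. In the proof of Proposition 2, hold $\theta$ at its maximizing value and shrink only $\mathcal X$. This handles $N(0,\cdot)$ and the functions $\log y_t$ with $n$ in place of $d$.

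For $\xi$ we use Theorem 3.5 of Pinelis (1994): a sum of Euclidean martingale differences with norms bounded by constants $b_t$ has norm at least $u$ with probability at most $2\exp(-u^2/(2\sum b_t^2))$.

Here $b_t=2M\eta_t$. The terms with $t\le\sigma^2$ contribute at most $4M\eta_0\sigma$ to $\|\xi\|$, and the remaining terms have $\sum b_t^2\le12M^2\eta_0^2\Lambda$. Taking $u=7M\eta_0\sigma\Lambda$ gives $\|\xi\|\le11M\eta_0\sigma\Lambda$, except with probability at most $2e^{-2\sigma^2\Lambda}\le e^{-\sigma^2\Lambda}$. Theorem 1 therefore also holds with $d$ replaced by $n$, with $11M^2$ added to $C$, and with $\log(2/\delta)$ in (6).

**A constant step length.** Inequality (EC.1) holds for any positive step lengths and regularization weights. Fix $T$ and $\rho\in(0,1)$, and take $\eta_t=\rho$ and $0<\lambda_t\le1/(\rho T)$, so that $\sum_t\varepsilon_t\le1$.

By Hoeffding's lemma, Fubini's theorem, and Markov's inequality, the function $h:=N-\rho^2M^2T/2-\log(1/\delta)$ satisfies $\int e^hd\nu\le1$ with probability at least $1-\delta$. On this event, the averaging step gives
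$$\Delta_T\le\Big(M+\frac32M^2\Big)\rho+\frac{M^2/2+3d\log(1/\rho)+\log(1/\delta)}{\rho T}.$$
With $\rho$ a small multiple of $\alpha$, it suffices to take $T=\mathcal O(\alpha^{-2}\log(1/(\alpha\delta)))$. This modified schedule meets the count (1) for all $\alpha,\delta\le1/e$.
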